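# How Many Distances Does Max-Sum Diversification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-sum diversification (MSD) selects $k$ of $n$ items to maximize a monotone submodular relevance function plus the sum of pairwise distances. Recent fast algorithms count an evaluation of the entire diversity term as one oracle call, but they still read on the order of $nk$ individual distances. We ask how many distances must be read. We determine the answer up to polylogarithmic factors for every fixed approximation ratio below $1-1/e$, apart from two threshold values.

Under a cardinality constraint, the answer is $n$ for ratios below $1/2$, then $n+n^2/k^2$ up to
$$\rho^*=\frac{2(e-1)}{3e-2}=0.5583\ldots,$$
and $n^2/k$ from $\rho^*$ to $1-1/e$. Under matroid constraints the middle regime disappears. The lower bounds are unconditional. The algorithm for the first regime runs in polynomial time and has a differentially private version.

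## 1 Introduction

Max-sum diversification is a standard model for choosing a relevant and varied subset of a database. The input consists of a monotone submodular function $f$, a pseudometric $d$, and a cardinality or matroid constraint of rank $k$. The objective is
$$\phi(S)=f(S)+\sum_{\{u,v\}\subseteq S}d(u,v).$$
Borodin et al. [2] obtained ratio $1/2$ by greedy selection and local search. Zadicario and Milo [1] recently gave faster, differentially private algorithms, some of which make a number of oracle calls that is linear or nearly linear in $n$.

In the complexity model of [1], one call returns the diversity of a whole set. As the authors point out, a single marginal gain may involve $k$ pairwise distances. Measured in distances, their fastest algorithm still costs $\Theta(nk)$, as the original greedy algorithm does. This matters when each distance is expensive.

**Example 1.1.** A retailer measures the distance between two products by comparing their purchase logs, and wants a summary of $k=n^{0.4}$ products. Greedy selection performs about $n^{1.4}$ comparisons. Up to logarithmic factors, our results show that the right number is $n$ for ratio $0.49$, $n^{1.2}$ for ratio $0.55$, and $n^{1.6}$ for ratio $0.56$. Under a general matroid constraint, ratio $0.51$ already costs $n^{1.6}$.

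In this work, we charge for each distance separately and determine the cost of each approximation ratio.

### 1.1 Our Results

Table 1 summarizes the main result, Theorem 4.2.

| Objective | Constraint | Ratio $\rho$ | Distance queries | |
|---|---|---|---|---|
| $f+d$ or $d$ | Cardinality or matroid | $0<\rho<1/2$ | $\tilde\Theta(n)$ | (i) |
| $f+d$ | Cardinality | $1/2<\rho<\rho^*$ | $\tilde\Theta(n+n^2/k^2)$ | (ii) |
| $f+d$ | Cardinality | $\rho^*<\rho<1-1/e$ | $\tilde\Theta(n^2/k)$ | (iii) |
| $f+d$ | Matroid | $1/2<\rho<1-1/e$ | $\tilde\Theta(n^2/k)$ | (iv) |
| $d$ | Cardinality | $1/2<\rho<1$ | $\tilde\Theta(n+n^2/k^2)$ | (v) |
| $d$ | Matroid | $1/2<\rho<1$ | $\tilde\Theta(n^2/k)$ | (vi) |

*Table 1: Distance query complexity for fixed $\rho$ and $C\le k\le n/C$, where $C$ depends on $\rho$. Quasi-polynomially many relevance and independence calls are allowed. The notation $\tilde\Theta$ hides powers of $\log n$.*

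**Nearly linear cost below 1/2.** A few sampled items, which we call *landmarks*, suffice to guide greedy selection. With $O(\gamma^{-3}n\log n)$ distances we obtain ratio $1/2-\gamma$ under any matroid (Section 5). For large $k$, this is fewer distances than there are pairs in the output.

**Two ways past 1/2.** Enumerating landmarks from a random pool gives ratio $1-1/e-\gamma$ with $\tilde O(n^2/k)$ distances (Section 6). For pure diversity under a cardinality constraint, the candidates can be compared without being constructed, which reduces the cost to $\tilde O(n+n^2/k^2)$ (Section 7). Choosing randomly between this algorithm and that of Section 5 gives ratio $\rho^*-\gamma$.

**Matching lower bounds.** That random choice sometimes ignores relevance altogether, yet it is optimal. Our main lower bound shows that improving on $\rho^*$ by any constant requires $\Omega(n^2/k)$ distances. For matroids, the same cost is incurred just above $1/2$ (Section 8).

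## 2 Related Work

**Result diversification.** Beating $1/2$ by a constant in polynomial time is impossible under the planted clique assumption [2]. For cardinality constraints, Abboud et al. [3] gave quasi-polynomial algorithms with ratio $1-\gamma$ for diversity and $1-1/e-\gamma$ for MSD. They read all $\Theta(n^2)$ distances. We recover these ratios with nearly optimal numbers of distances, and also obtain them for matroids. Separate factors for relevance and diversity appear in [3, 4]. Continuous optimization and rounding of diversity functions are studied in [5], and Lemma 3.2 is a bound of that kind. Our greedy routine combines the phases of Badanidiyuru and Vondrák [6] with Feldman's time-dependent weighting [7].

**Sublinear algorithms.** Comparing sums of distances through a sample and the triangle inequality is due to Indyk [9]; see also [10]. Esfandiari and Mitzenmacher [11] give sublinear metric algorithms for several problems, including densest subgraph without a size constraint. Our enumeration adapts the hybrid argument of Goldreich, Goldwasser and Ron [12].

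The scale $n^2/k^2$ is familiar from clique testing [13], tolerant testing with a polylogarithmic gap [14], and planted subgraph problems [15, 16]. Row (v) attains this scale for optimization in arbitrary pseudometrics.

**Lower bounds.** Recovering a partition into $g$ clusters takes $\Omega(ng)$ same-cluster queries; see [17]. We need such a bound for finding one distinguished cluster with the help of a second oracle. Our relevance function builds on the construction of Nemhauser and Wolsey [18], which shows that $1-1/e$ is optimal in the value oracle model even when $d=0$.

## 3 Preliminaries

**Notation.** Let $V$ be a ground set of size $n$, carrying a matroid of rank $k\ge4$. A cardinality constraint is the uniform matroid. Let $P$ be the convex hull of the bases. We identify elements and sets with their indicator vectors, and define
$$d(x,y)=\sum_{u,v}x_uy_v\,d(u,v),\qquad d(x)=\tfrac12d(x,x).$$
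Thus $\phi(S)=f(S)+d(S)$. Any trade-off parameter is absorbed into $d$, and $f(\emptyset)=0$.

Let $O$ be an optimal base, and put
$$\Phi=\phi(O),\qquad \Gamma=\max_{B\text{ a base}}d(B)\le\Phi .$$

**Multilinear extension.** Let $F(x)=\mathbb E f(X)$, where $X$ contains each $u$ independently with probability $x_u$. For monotone submodular $f$, each $\partial_uF$ is nonnegative and nonincreasing in $x$, and
$$\sum_{o\in O}\partial_oF(x)\ge f(O)-F(x).\tag{1}$$

**Theorem 3.1 (Swap rounding [8]).** *Given $x$ as a convex combination of bases, a polynomial-time randomized procedure using only the independence oracle returns a base $S$ with the following properties: $\Pr[u\in S]=x_u$; $\Pr[u,v\in S]\le x_ux_v$ for $u\ne v$; and $\mathbb Ef(S)\ge F(x)$.*

**Lemma 3.2.** *Swap rounding satisfies $\mathbb E\,d(S)\ge(1-2/k)\,d(x)$. Consequently, for $x,y\in P$,*
$$d(x)\le2\Gamma,\qquad d(x,y)\le8\Gamma,\qquad \mathbb E\phi(S)\ge F(x)+d(x)-4\Gamma/k .$$

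*Proof.* For $u\neq v$, put $c_{uv}=x_ux_v-\Pr[u,v\in S]\ge0$. Since $|S|=k$,
$$\sum_{v\ne u}c_{uv}=x_u(k-x_u)-(k-1)x_u\le x_u .$$
Averaging the triangle inequality gives $d(u,v)\le(d(u,x)+d(v,x))/k$. Hence
$$d(x)-\mathbb E\,d(S)=\tfrac12\sum_{u\ne v}c_{uv}\,d(u,v)\le\frac{d(x,x)}k=\frac{2d(x)}k .$$
As $k\geq4$, this implies $d(x)\le2\Gamma$ and the last claim. Finally, $d(x,y)\le4\,d\big(\frac{x+y}2\big)\le8\Gamma$. ∎

**Centers.** Call $c\in V$ a *center* if $d(c,y)\le12\Gamma/k$ for every $y\in P$.

**Lemma 3.3.** *A center exists, and $O(k\log n)$ distance queries find one with probability at least $1-1/n$.*

*Proof.* Fix a base $B$. By the triangle inequality and Lemma 3.2,
$$d(c,y)\le d(c,B)+d(B,y)/k\le d(c,B)+8\Gamma/k .$$
A uniform $c\in B$ has $\mathbb E\,d(c,B)\le2\Gamma/k$, so $d(c,B)\le4\Gamma/k$ with probability at least $1/2$. Draw $\lceil\log_2n\rceil$ such elements and keep the one minimizing $d(c,B)$. ∎

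## 4 Problem Formulation

A *distance query* returns $d(u,v)$ for one pair. A *side call* returns $f(X)$ for an arbitrary $X\subseteq V$, or reports whether $X$ is independent. Algorithms may be adaptive and randomized. An algorithm has ratio $\rho$ if, on every instance, its output $S$ is feasible and $\mathbb E\phi(S)\ge\rho\Phi$.

**Definition 4.1.** The *distance query complexity* of ratio $\rho$ is the least worst-case number of distance queries of an algorithm that has ratio $\rho$ and makes at most $\exp(\ln^3n)$ side calls.

**Theorem 4.2.** *For each row of Table 1 and each fixed $\rho$ in its range, there is a constant $C$ such that the distance query complexity is as stated whenever $C\le k\le n/C$.*

The limit on side calls is chosen to accommodate running time $n^{O(\log n)}$. The main lower bound holds even against $e^{\Omega(k)}$ side calls.

In Sections 5–7, $\ell$ is an integer with $4\le\ell\le k$, and $t=\lceil8\ell^2\ln n\rceil$. Our algorithms always return a base. A failure event of probability $O(1/\ell)$ therefore costs only $O(\Phi/\ell)$ in expectation.

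## 5 Greedy Algorithm via Landmark Sampling

All our algorithms use the following routine, which sees distances only through weight vectors $w_i\in\mathbb R^V$. Put $a_i=(1+1/\ell)^{i-1-\ell}$.

> **Algorithm 1 (Phased Greedy).** Set $x_0=0$. For $i=1,\dots,\ell$:
> 1. Receive $w_i$ and set $B_i=\emptyset$.
> 2. Repeat $k$ times: among the $u\notin B_i$ with $B_i+u$ independent, add to $B_i$ one maximizing $a_i\,\partial_uF(x_{i-1}+B_i/\ell)+w_i(u)$.
> 3. Set $x_i=x_{i-1}+B_i/\ell$.
>
> Return $x_\ell\in P$.

Ties are broken by a fixed order. Each derivative is estimated by averaging $O(k^2\ell^2\log n)$ sampled marginal gains. These gains lie in $[0,\Phi]$. By Hoeffding's inequality, all estimates in a run are within $\Phi/(k\ell)$ of their true values with probability at least $1-1/n$.

For a list $R$ of $t$ landmarks, define
$$w_R(u)=\frac kt\sum_{v\in R}d(u,v).$$

> **Algorithm 2 (Landmark Greedy).** Run Algorithm 1 with $w_1=0$. For $i\ge2$, draw a list $R_i$ of $t$ independent elements with probabilities proportional to $x_{i-1}$, and use $w_i=\frac{i-1}{\ell}w_{R_i}$. Apply swap rounding to $x_\ell$.

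**Theorem 5.1.** *For a suitable $\ell=\Theta(1/\gamma)$ and every matroid of rank $k\ge\ell$, Algorithm 2 runs in polynomial time, makes $O(\gamma^{-3}n\log n)$ distance queries, and satisfies*
$$\mathbb E\phi(S)\ge(1-1/e)f(O)+\tfrac12d(O)-\gamma\Phi .$$

The proof uses two lemmas. The *deficit* of a selection in Algorithm 1 is the largest available true score minus the true score of the selected element.

**Lemma 5.2.** *If the average deficit of the $k\ell$ selections is $\eta$, then*
$$F(x_\ell)+\frac1\ell\sum_{i=1}^\ell\langle w_i,B_i-O\rangle\ge\Big(1-\frac1e-\frac1\ell\Big)f(O)-k\eta .$$

*Proof.* Fix phase $i$. We can order $O$ as $o_1,\dots,o_k$ so that $o_j$ is available at the $j$-th selection. To do so, choose the $o_j$ in reverse order. The $j$ remaining elements of $O$ form an independent set, so one of them augments the first $j-1$ selected elements.

Selecting $u$ increases $F$ by the current value of $\partial_uF/\ell$. At that moment, the derivative for $o_j$ is at least $\partial_{o_j}F(x_i)$. Sum over the phase and apply (1). If $\eta_i$ is the average deficit in the phase, we obtain
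$$a_i\big(F(x_i)-F(x_{i-1})\big)+\frac{\langle w_i,B_i-O\rangle}{\ell}\ge\frac{a_i}\ell\big(f(O)-F(x_i)\big)-\frac{k\eta_i}\ell .$$
Since $a_{i+1}=a_i(1+1/\ell)$, this reads
$$a_{i+1}F(x_i)-a_iF(x_{i-1})+\frac{\langle w_i,B_i-O\rangle}{\ell}\ge(a_{i+1}-a_i)f(O)-\frac{k\eta_i}\ell .$$
Sum over $i$, using $a_{\ell+1}=1$ and $a_1\le(1+1/\ell)/e$. ∎

When the derivative estimates are accurate, $k\eta\le2\Phi/\ell$.

**Lemma 5.3.** *Let $z\in P$, and let $R$ consist of $t$ independent samples from $z/k$. With probability at least $1-2n^{-3}$, all $y,y'\in P$ satisfy*
$$\big|\langle w_R,y-y'\rangle-d(z,y-y')\big|\le24\Gamma/\ell .$$

*Proof.* Fix a center $c$ for the analysis. For all $u,v$, we have $|d(u,v)-d(c,v)|\le d(u,c)$. By Hoeffding's inequality, for each $u$,
$$\Big|\big(w_R(u)-d(u,z)\big)-\big(w_R(c)-d(c,z)\big)\Big|\le\frac k\ell\,d(u,c),$$
except with probability $2e^{-t/(2\ell^2)}\le2n^{-4}$. Take a union bound, and sum the differences with coefficients $y_u-y'_u$. The term involving only $c$ cancels, because these coefficients sum to zero. The total error is at most $\frac k\ell(d(c,y)+d(c,y'))\le24\Gamma/\ell$. ∎

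*Proof of Theorem 5.1.* The algorithm reads at most $n\ell t$ distances. For $i\ge2$, apply Lemma 5.3 to $z=\frac{\ell}{i-1}x_{i-1}\in P$. With probability $1-O(1/n)$, every phase satisfies
$$\langle w_i,B_i-O\rangle\le d(x_{i-1},B_i)-d(x_{i-1},O)+24\Gamma/\ell .$$
Expanding $d(x_i)$ gives $d(x_{i-1},B_i)/\ell\le d(x_i)-d(x_{i-1})$.

Summing the triangle inequality over the pairs of $O$ gives $d(O)\le(k-1)\,d(v,O)$ for every $v$. As $\|x_{i-1}\|_1=k(i-1)/\ell$, it follows that $d(x_{i-1},O)\ge\frac{i-1}\ell d(O)$. Therefore
$$\frac1\ell\sum_i\langle w_i,B_i-O\rangle\le d(x_\ell)-\frac{1-1/\ell}2\,d(O)+\frac{24\Gamma}\ell .$$
Lemmas 5.2 and 3.2 now give the claim with error $O(\Phi/\ell)$. ∎

The same algorithm works when both $f$ and $d$ depend on a sensitive dataset, as in [1].

**Corollary 5.4.** *Suppose the matroid is public, and changing one record changes each $f(X)$ by at most $\Delta$ and each distance by at most $\sigma$. For $\varepsilon,\delta\in(0,1/2]$, Algorithm 2 can be made $(\varepsilon,\delta)$-differentially private with the same number of distance queries and additional expected error*
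$$O\Big((\Delta+k\sigma)\,k^{3/2}\,\varepsilon^{-1}\log n\,\sqrt{\gamma^{-1}\log(1/\delta)}\Big).$$

*Proof.* Given the earlier selections and the sampling randomness, each estimated score has sensitivity at most $\Delta'=2\Delta+k\sigma$. Make each selection by the exponential mechanism with
$$\varepsilon_0=\frac{\varepsilon}{2\sqrt{2k\ell\ln(1/\delta)}}.$$
Each selection is $\varepsilon_0$-private and adds at most $2\Delta'\ln n/\varepsilon_0$ to the expected deficit. By advanced composition, the $k\ell$ selections are $(\varepsilon,\delta)$-private. These standard facts are stated in [1, Section 3]. Rounding does not access the data, and Lemma 5.2 gives the error bound. ∎

The dependence on $\sigma$ is $\sigma k^{5/2}$. The bounds of [1] use the sensitivity of the whole objective, which can be of order $\sigma k^2$. They give $\sigma k^{7/2}$ in general, and $\sigma k^3$ for decomposable objectives under cardinality constraints.

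## 6 Optimal Approximation via Landmark Enumeration

To recover all of $d(O)$, we need landmarks drawn partly from $O$ itself. A random pool of $\tilde O(n/k)$ elements contains enough of them.

Draw lists $L_1,\dots,L_\ell$, each of $\lceil2tn/k\rceil$ independent uniform elements. Together they form the *pool*. A *guess* is a tuple $(R_1,\dots,R_\ell)$ in which $R_i$ is a subsequence of $L_i$ of length $t$. Its *candidate* is the output of Algorithm 1 with $w_i=w_{R_i}$. All guesses use the same random bits for the derivative estimates. There are at most $n^{\ell t}$ distinct guesses.

> **Algorithm 3 (Landmark Enumeration).** Query every distance from the pool to $V$, and compute all candidates. Estimate $F(x)+d(x)$ for each candidate as described below. Apply swap rounding to the one with the largest estimate.

**Theorem 6.1.** *For a suitable $\ell=\Theta(1/\gamma)$ and every matroid of rank $k\ge\ell$, Algorithm 3 runs in time $n^{O(\gamma^{-3}\log n)}$, makes $O(\gamma^{-5}(n^2/k)\log^2n)$ distance queries, and satisfies*
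$$\mathbb E\phi(S)\ge(1-1/e)f(O)+d(O)-\gamma\Phi .$$

**Lemma 6.2.** *With probability $1-O(1/n)$, some candidate $x$ satisfies*
$$F(x)+d(x)\ge(1-1/e)f(O)+d(O)-O(\Phi/\ell).$$

*Proof.* We construct a guess phase by phase. Put $z_i=x_i+(1-i/\ell)O\in P$, so that $z_0=O$ and $z_\ell=x_\ell$. The vector $z_{i-1}$ is independent of $L_i$.

Accept each entry $v$ of $L_i$ with probability $(z_{i-1})_v$. The expected number of accepted entries is at least $2t$, so at least $t$ are accepted except with probability $e^{-t/4}$. Let $R_i$ be the first $t$ of them. They are independent samples from $z_{i-1}/k$, so Lemma 5.3 applies.

By Lemma 3.2, $d(B_i-O)\ge-d(B_i,O)\ge-8\Gamma$. Hence
$$d(z_i)-d(z_{i-1})=\frac{d(z_{i-1},B_i-O)}\ell+\frac{d(B_i-O)}{\ell^2}\ge\frac{\langle w_i,B_i-O\rangle}\ell-\frac{32\Gamma}{\ell^2}.$$
Sum over $i$ and apply Lemma 5.2. ∎

To compare candidates, put $m=\lceil6(n/k)\ell^2(\ell t+4)\ln n\rceil$.

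**Lemma 6.3.** *Let $y\in[0,1]^V$ have $\|y\|_1\le2k$, and let $|h(v)|\le My_v$ for all $v$. If $J$ is a list of $m$ independent uniform elements, then, except with probability $2n^{-\ell t-4}$,*
$$\Big|\frac nm\sum_{v\in J}h(v)-\sum_{v\in V}h(v)\Big|\le\frac{Mk}\ell .$$

*Proof.* We may assume $M=1$. Each sample has variance at most $2k/n$ and differs from its mean by at most $2$. Bernstein's inequality bounds the failure probability by $2\exp(-mk/(6n\ell^2))$. ∎

*Proof of Theorem 6.1.* Find a center $c$, draw a fresh list $J$ of length $m$, and query all distances from $J$ and $c$ to $V$. For a candidate $x$,
$$2d(x)=k\,d(c,x)+\sum_vh(v),\qquad\text{where } h(v)=x_v\big(d(v,x)-k\,d(v,c)\big).$$
The first term is known exactly, and $h(v)$ is known for $v\in J$. The triangle inequality gives
$$|h(v)|\le x_v\,d(c,x)\le12\Gamma x_v/k.$$
By Lemma 6.3 and a union bound, we can estimate $d(x)$ within $6\Gamma/\ell$ for all candidates at once.

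Each candidate is supported on $\ell$ bases, so $f\le\ell\Phi$ on subsets of its support. Polynomially many side calls per candidate therefore estimate every $F(x)$ within $\Phi/\ell$, with total failure probability at most $1/n$.

Lemmas 6.2 and 3.2 give the guarantee. The number of distance queries is $O(nm)$. ∎

## 7 Fewer Queries for Cardinality Constraints

When $f=0$ and the matroid is uniform, $B_i$ consists of the $k$ elements of largest weight. Approximate membership in $B_i$ can then be decided from a sample, so we need not compute all the weights.

**Theorem 7.1.** *For every fixed $\gamma>0$ and all sufficiently large $k$, an algorithm running in time $n^{O(\log n)}$ makes $O(n\log n+(n/k)^2\log^4n)$ distance queries and returns a $k$-set $S$ with $\mathbb E\,d(S)\ge(1-\gamma)\Gamma$.*

**Corollary 7.2.** *Within the same bounds, MSD under a cardinality constraint admits ratio $\rho^*-\gamma$.*

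*Proof.* Run Algorithm 2 with probability $p=2e/(3e-2)$, and the algorithm of Theorem 7.1 otherwise. Since $d(O)\le\Gamma\le\Phi$, the expected value is at least
$$p(1-1/e)f(O)+(1-p/2)\,d(O)-\gamma\Phi .$$
Both coefficients equal $\rho^*$. ∎

We first prove an additive version of Theorem 7.1.

**Lemma 7.3.** *If all distances are at most $\Lambda$, then $O(m^2+n\ell t)$ distance queries and time $n^{O(\ell t)}$ suffice to find a $k$-set $S$ with $\mathbb E\,d(S)\ge\Gamma-O(\Lambda k^2/\ell)$.*

*Proof.* Take $f=0$. Draw the pool and three further independent lists $J,J',J''$ of length $m$. Query all pairs among the drawn elements, at cost $O(m^2)$.

*Approximating a candidate.* Fix a guess. For each $i$, order $V$ by decreasing $w_{R_i}$, with the fixed tie-breaking rule. Then $B_i$ is the prefix of length $k$. Let $\hat B_i$ be the prefix ending at the entry of $J$ that has rank $\lceil mk/n\rceil$ within $J$, counted with multiplicity. Membership of any drawn element in $\hat B_i$ can be decided from the queried distances.

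Apply Lemma 6.3 to the indicators of the prefixes of lengths $\lfloor k-2k/\ell\rfloor$ and $\min\{n,\lceil k+k/\ell\rceil\}$. The first prefix contains fewer than $mk/n$ entries of $J$, and the second contains at least $mk/n$. Thus $\|\hat B_i-B_i\|_1\le2k/\ell$.

Let $x$ be the candidate and put $\hat x=\frac1\ell\sum_i\hat B_i$. Then $\|\hat x-x\|_1\le2k/\ell$ and $\|\hat x\|_1\le2k$, so
$$|d(\hat x,\hat x)-d(x,x)|\le6\Lambda k^2/\ell .$$

*Estimating its value.* Compute
$$Z=\frac{n^2}{m^2}\sum_{u\in J'}\sum_{v\in J''}\hat x_u\hat x_v\,d(u,v).$$
Since $\hat x$ is independent of $J'$ and $J''$, Lemma 6.3 gives
$$\frac nm\sum_{v\in J''}\hat x_v\,d(u,v)=d(u,\hat x)\pm\frac{\Lambda k}\ell\quad\text{for every }u\in V,$$
$$\frac nm\sum_{u\in J'}\hat x_u\le3k,\qquad\frac nm\sum_{u\in J'}\hat x_u\,d(u,\hat x)=d(\hat x,\hat x)\pm\frac{2\Lambda k^2}\ell .$$
Consequently, $|Z-2d(x)|\le11\Lambda k^2/\ell$.

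We used Lemma 6.3 $O(n)$ times per guess, so this bound holds for all guesses with probability $1-O(n^{-3})$. Select the guess maximizing $Z$. Compute its candidate with $n\ell t$ further queries, and round it. Since $\Gamma\le\Lambda k^2$, Lemmas 6.2 and 3.2 complete the proof. ∎

*Proof of Theorem 7.1.* As in [3], we remove distant points and place them in the solution. Assume $\gamma\le1/4$ and $k\ge4\gamma^{-2}$.

Find a center $c$ and query $r(u)=d(u,c)$ for all $u$. Every set $X$ of at most $k$ elements satisfies
$$r(X):=\sum_{u\in X}r(u)\le\mu:=12\Gamma/k.$$
Let $H$ consist of the $q=\lceil\gamma k\rceil\le2\gamma k$ elements of largest $r$. The diameter of $V\setminus H$ is at most $2\mu/q\le24\Gamma/(\gamma k^2)$.

Apply Lemma 7.3 to $V\setminus H$, with cardinality $k-q\ge k/2$ and $\ell=\lceil\gamma^{-2}\rceil$. If $\Gamma'$ is the optimum of this instance, the output $A$ satisfies $\mathbb E\,d(A)\ge\Gamma'-O(\gamma\Gamma)$. Return $A\cup H$.

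Split a $k$-set of diversity $\Gamma$ into a set $A'\subseteq V\setminus H$ of size $k-q$ and a set $H'$ of size $q$. Then $r(H')\le r(H)$. Bounding each pair that meets $H'$ by $r(u)+r(v)$ gives
$$\Gamma\le d(A')+k\,r(H')+q\,r(A')\le\Gamma'+k\,r(H)+q\mu .$$
On the other hand,
$$d(A\cup H)\ge d(A)+\sum_{u\in H,\,v\in A}\big(r(u)-r(v)\big)\ge d(A)+k\,r(H)-2q\mu .$$
As $q\mu\le24\gamma\Gamma$, we obtain $\mathbb E\,d(A\cup H)\ge(1-O(\gamma))\Gamma$. Rescale $\gamma$. ∎

## 8 Lower Bounds

We begin with two standard planting arguments. They hold with $f=0$ and a cardinality constraint, and hence in all our settings.

**Proposition 8.1.** *An algorithm with $Q$ distance queries and ratio $\rho$ satisfies*
$$Q\ge(\rho n-k)/2\qquad\text{and}\qquad Q\ge(2\rho-1)\,n^2/k^2-1 .$$

*Proof.* Fix the random bits. For the first bound, place one uniformly random element at distance $1$ from all others, and let the remaining distances be $0$. When every answer is $0$, the algorithm queries or outputs at most $2Q+k$ elements. Its value is zero unless the special element is among them. Thus $\rho\le(2Q+k)/n$.

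For the second bound, let distances be $2$ inside a uniformly random $k$-set and $1$ elsewhere. Consider the run in which every answer is $1$. Each pair that it queries or outputs lies in the planted set with probability at most $k^2/n^2$. The expected ratio is therefore at most $\frac12+\frac12(Q+1)k^2/n^2$. ∎

Our main lower bound is the following.

**Theorem 8.2.** *For every $\gamma>0$ there are $c,C>0$ with the following property. If $C\le k\le n/C$, an algorithm making at most $cn^2/k$ distance queries and $e^{ck}$ side calls has ratio at most*

1. *$1/2+\gamma$ for matroids of rank $k$, even when $f=0$;*
2. *$\rho^*+\gamma$ for the cardinality constraint $k$.*

The construction hides about $n/k$ groups, all equally diverse. Only one group is useful, and the side oracle reveals which one only after the algorithm has found many of its members.

### 8.1 A Hidden Partition

Fix a small $\theta\in(0,1/4)$, and assume that $k$ and $n/k$ are large in terms of $\theta$. Set
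$$g=\lfloor n/(2k)\rfloor,\qquad b=2\lfloor\theta k/2\rfloor,\qquad K=\lceil k\ln(1/\theta)\rceil\ge k .$$
Give each element an independent uniform label in $[g]$, and let $G_j$ be the set with label $j$. Two distinct elements are at distance $2$ if their labels agree, and $1$ otherwise. This is a metric.

Consider a game in which a deterministic player makes at most $Q$ distance queries. All elements start *hidden*, and all labels start *closed*. After each answer, a referee *exposes* elements, by announcing their labels, according to three rules.

- **(a)** If the queried elements have the same label, both are exposed.
- **(b)** An element that has appeared in at least $g/4$ queries is exposed.
- **(c)** Once at least $b/2$ elements of label $j$ are exposed, $j$ becomes *open* and the entire set $G_j$ is exposed.

The game is *halted* if at least $g/4$ labels are open. Between queries, the player may name *test sets* of size at most $K$, which receive no answer. A test set is *violating* if it has more than $b$ elements of some label that is closed at that time.

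**Lemma 8.3.** *The expected final number of open labels is at most $24Q/(bg)$. Each test set is violating with probability at most $e^{-\theta k/5}$.*

*Proof.* Condition on the history at a point where the game has not been halted. The labeling is uniform among those satisfying three conditions:

- it agrees with all exposed labels;
- it gives every hidden element a closed label;
- it gives different labels to the endpoints of every past query involving a hidden element.

Indeed, these are exactly the labelings that produce this history.

Given all other labels, the label of a hidden element is therefore uniform over at least $g-g/4-g/4=g/2$ values. This has two consequences. A query with a hidden endpoint finds equal labels with probability at most $2/g$. Also, any $s$ given hidden elements all have a given label with probability at most $(2/g)^s$.

Rule (a) thus exposes at most $4Q/g$ new elements in expectation. Rule (b) exposes at most $8Q/g$. Opening a label requires $b/2$ of its elements to have been exposed by these two rules, which proves the first claim.

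A violating set contains at least $b/2$ hidden elements with a common label. This has probability at most
$$g\binom K{b/2}\Big(\frac2g\Big)^{b/2}\le g\Big(\frac{4eK}{bg}\Big)^{b/2}\le g^{1-b/4}\le e^{-\theta k/5}.$$
Here we used $g\ge(4eK/b)^2$, which holds because $K/b$ is bounded in terms of $\theta$. ∎

Now choose a uniform label $j^*$, independently of the labeling. In each construction below, we answer side calls by *reference answers* that depend only on the game's history. Each side call names at most one test set. The reference answer will be correct whenever $j^*$ is closed and that test set is not violating.

Fix the algorithm's random bits and run it as the player, using the reference answers. Stop it if it exceeds either budget, and name its output as a final test set. Call the outcome *good* if the game is not halted, $j^*$ stays closed, no test set is violating, and $|G_{j^*}|\ge k$. On a good outcome, this run coincides with the real run.

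**Lemma 8.4.** *For $c=\theta^2/2200$, the outcome is good with probability at least $1-2\theta$.*

*Proof.* By Markov's inequality and Lemma 8.3, the game is halted with probability at most $96Q/(bg^2)$. The simulated run is independent of $j^*$, so $j^*$ opens with probability at most $24Q/(bg^2)$. Since $b\ge\theta k/2$ and $g\ge n/(3k)$, these probabilities sum to at most $\theta$.

Some test set is violating with probability at most $(e^{ck}+1)e^{-\theta k/5}$. Since $\mathbb E|G_{j^*}|\ge2k$, the Chernoff bound gives $\Pr[|G_{j^*}|<k]\le e^{-k/4}$. For large $k$, these two probabilities also sum to at most $\theta$. ∎

Suppose that $\phi(S)/\Phi\le\rho_0$ on every good outcome. Averaging the algorithm's guarantee over the instances with $|G_{j^*}|\ge k$ then gives
$$(1-2\theta)\rho\le\rho_0+2\theta .\tag{2}$$

### 8.2 Matroid Constraints

*Proof of Theorem 8.2(1).* Let $f=0$. Declare $X$ independent if $|X|\le k$ and $|X\cap G_j|\le b$ for every $j\ne j^*$. This is a truncated partition matroid, and it has rank $k$ when $|G_{j^*}|\ge k$.

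The reference answer declares $X$ independent if $|X|\le k$ and $|X\cap G_j|\le b$ for every open $j$. If $|X|\le k$, the test set is $X$. This answer is correct whenever $j^*$ is closed and the test set is not violating.

On a good outcome, the output $S$ has at most $b$ elements of each label. For open labels this follows from feasibility, and for closed labels from the final test. Thus
$$d(S)\le\binom k2+\frac{k(b-1)}2\le(1+\theta)\binom k2 .$$
Any $k$ elements of $G_{j^*}$ are independent and have value $2\binom k2$. Apply (2) with $\rho_0=(1+\theta)/2$ and take $\theta$ small. ∎

### 8.3 Cardinality Constraints

We now use the relevance function to penalize concentration in the wrong group. Put $k'=k-b$, write $z^+=\max\{z,0\}$, and define
$$s(X)=\sum_{j=1}^g\min\{|X\cap G_j|,b\},\qquad y(X)=|X\cap G_{j^*}|,$$
$$\psi(s)=\big(e^{-s/k'}-\theta\big)^+,\qquad\kappa(y)=\Big(1-\frac{(y-b)^+}{k'}\Big)^+.$$
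The relevance function is
$$f(X)=\psi(0)-\psi(s(X))\,\kappa(y(X)).$$
Note that $\psi$ is convex, nonincreasing, and zero from $K$ onward.

**Lemma 8.5.** *The function $f$ is monotone and submodular, and $f(\emptyset)=0$.*

*Proof.* Let $u\notin X$, and write $s=s(X)$ and $y=y(X)$. If $u\in G_j$ with $j\ne j^*$, its marginal gain is
$$\mathbf 1\big[|X\cap G_j|<b\big]\,\big(\psi(s)-\psi(s+1)\big)\,\kappa(y).$$
Each factor is nonnegative and nonincreasing as $X$ grows.

If $u\in G_{j^*}$, its marginal gain is
$$\begin{cases}\psi(s)-\psi(s+1)&\text{if }y<b,\\ \psi(s)/k'&\text{if }b\le y<k,\\ 0&\text{if }y\ge k.\end{cases}$$
Each expression is nonnegative and nonincreasing as $X$ grows. Passing from the first case to the second increases $s$ by at least one. It therefore remains to check that $\psi(s)-\psi(s+1)\ge\psi(s+1)/k'$. This is clear if $\psi(s+1)=0$. Otherwise,
$$\psi(s)-\psi(s+1)=e^{-(s+1)/k'}\big(e^{1/k'}-1\big)\ge\psi(s+1)/k'. \qquad ∎$$

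*Proof of Theorem 8.2(2).* Use this $f$, and multiply all distances by $\tau/k^2$, where $\tau=2(1-1/e)$.

*Reference answers.* For a side call $X$, let $X^\circ$ be the part of $X$ outside the open groups. Answer $\psi(0)-\psi(\tilde s)$, where
$$\tilde s=|X^\circ|+\sum_{j\text{ open}}\min\{|X\cap G_j|,b\}.$$
The test set consists of the first $\min\{K,|X^\circ|\}$ elements of $X^\circ$ in a fixed order.

Suppose $j^*$ is closed and the test set is not violating. If $|X^\circ|\le K$, then $s(X)=\tilde s$ and $y(X)\le b$, so the answer is correct. If $|X^\circ|>K$, then both $s(X)$ and $\tilde s$ are at least $K$, and both answers equal $\psi(0)$. The simulation thus handles side calls of every size.

*Value of the output.* Consider a good outcome. Put $n_j=|S\cap G_j|$, and define $\beta\in[0,1]$ by $\beta k=\sum_j(n_j-b)^+$. Then $s(S)\le(1-\beta)k$ and $y(S)\le b$. Since $k/k'\le1+2\theta$,
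$$f(S)\le1-e^{-(1-\beta)k/k'}\le1-e^{\beta-1}+2\theta .$$
The inequality $n_j^2\le((n_j-b)^+)^2+2bn_j$ gives $\sum_jn_j^2\le(\beta^2+2\theta)k^2$. Hence
$$d(S)\le\frac\tau{2k^2}\Big(k^2+\sum_jn_j^2\Big)\le\frac\tau2(1+\beta^2)+\tau\theta .$$
Therefore $\phi(S)\le v(\beta)+4\theta$, where
$$v(\beta)=1-e^{\beta-1}+\frac\tau2(1+\beta^2).$$
On $[0,1]$ we have $v''(\beta)=\tau-e^{\beta-1}>0$, and $v(0)=v(1)=\tau$. It follows that $\phi(S)\le\tau+4\theta$.

*Value of the optimum.* Any $k$ elements of $G_{j^*}$ have relevance $1-\theta$ and diversity $\tau(1-1/k)$. So (2) applies with
$$\rho_0=\frac{\tau+4\theta}{1-\theta+\tau(1-1/k)} .$$
As $\theta\to0$ and $k\to\infty$, this tends to $\tau/(1+\tau)=\rho^*$. ∎

**Remark 8.6.** With the set oracle of [1], the hidden partition can be learned in $O(n\log n)$ calls. Keep one representative of each group found so far, and locate each new element by binary search over the representatives. The difficulty of these instances is visible only when distances are counted individually.

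### 8.4 Proof of Theorem 4.2

For the upper bounds, Theorem 5.1 gives row (i), Corollary 7.2 gives row (ii), and Theorem 7.1 gives row (v). Theorem 6.1 gives rows (iii), (iv) and (vi). For fixed $\rho$ and large $n$, all these algorithms make at most $\exp(\ln^3n)$ side calls.

Proposition 8.1 gives the lower bounds in rows (i), (ii) and (v). For the other rows, first suppose $k\ge\ln^4n$. Then $\exp(\ln^3n)\le e^{ck}$ for large $n$, and Theorem 8.2 gives $\Omega(n^2/k)$. If $k<\ln^4n$, Proposition 8.1 gives $\Omega(n^2/k^2)$, which is $\Omega(n^2/(k\ln^4n))$. ∎

## 9 Conclusion and Limitations

We determined the distance query complexity of max-sum diversification up to polylogarithmic factors. It has thresholds at $1/2$ and $2(e-1)/(3e-2)$ under cardinality constraints, and only at $1/2$ under general matroids.

Our results do not cover ratios exactly at the thresholds, and we have not optimized the logarithmic factors or the dependence on $\gamma$. The algorithms above $1/2$ take quasi-polynomial time, and we make no practical or privacy claims for them. Finally, the matroid lower bound uses a matroid that is accessible only through its oracle. It remains open which explicitly given matroids admit the smaller bound $\tilde O(n+n^2/k^2)$.
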